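# Sharp Limits on Adaptive Confidence Sets for Sparse Regression with Outliers and an Unknown Noise Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust square-root Slope estimator of Minsker, Ndaoud and Wang adapts to the number of corrupted responses. We determine how much of this adaptivity extends to error bars. Let at most $\bar\varepsilon n$ responses be shifted by an adversary who sees the design but not the noise, where $\bar\varepsilon$ is a small constant. Assume that $s\log(ep/s)\le n^{1-\nu}$ and that the design satisfies a spread condition, which holds with high probability for centered sub-Gaussian rows. We construct a confidence set that is valid under every noise law. If the noise is $N(0,\sigma^2)$ and there are $o$ outliers, its diameter is at most of order
$$\frac{\sigma\bar\varepsilon}{\sqrt{\log n}+\sqrt{\ell}\,\log \ell},\qquad \ell=\log\frac n{o+1}.$$
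This is optimal for every $o\le\bar\varepsilon n$, even if validity is required only for symmetric sub-Gaussian noise. For Student noise, the optimal diameter is of order $\sigma\bar\varepsilon/\log n$ for every such $o$. We also find, for Gaussian noise, the optimal sensitivity to noise-dependent outliers among estimators that are consistent under noise-independent ones. The upper bounds rest on a stability result related to Cramér's decomposition theorem. We make no claim of computational efficiency.

## 1. Introduction

A robust procedure is most useful when it need not be told how badly the data are corrupted. Consider the model
$$y_i=X_i^T\beta^*+\theta_i+\sigma\xi_i,\qquad i=1,\dots,n. \tag{1.1}$$
Here $\beta^*\in\mathbb R^p$ is $s$-sparse, the $\xi_i$ are i.i.d. with an unknown law, and $\theta$ has at most $o$ non-zero entries. We call the contamination *blind* if $\theta$ is independent of the noise, although it may depend on the design and on all parameters. We call it *informed* if $\theta$ may also depend on the noise.

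For sub-Gaussian design and noise, and under a restricted eigenvalue condition, Minsker, Ndaoud and Wang [14, Theorem 2.2] bound the error of robust square-root Slope by a multiple of
$$\sigma\Big(\sqrt{\frac{s\log(ep/s)+\log(1/\delta)}n}+\frac on\log\frac no\Big) \tag{1.2}$$
with probability $1-\delta$. Their estimator knows neither $o$, $\sigma$ nor the noise law. The bound covers informed contamination, while their lower bound is formulated for blind contamination.

Two improvements suggest themselves. First, (1.2) involves the unknown $o$, and one would like an error bar that can be computed from the data. Against an informed adversary with budget $\bar\varepsilon n$, a standard coupling shows that such a bar cannot be shorter than order $\sigma\bar\varepsilon$, even on clean Gaussian data (cf. [2, 19]). The question is therefore about blind contamination. Second, one might hope to keep (1.2) and remove the bias altogether when the contamination is blind.

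We find the limits of both improvements. Let $\bar\varepsilon$ be a small constant, let the design satisfy Assumption 1 below, and let $s\log(ep/s)\le n^{1-\nu}$ for some $\nu>0$.

**(a)** One confidence set is valid for all noise laws and all blind contaminations of size at most $\bar\varepsilon n$. On clean Gaussian data its diameter is of order
$$\frac{\sigma\bar\varepsilon}{\sqrt{\log n}\,\log\log n},$$
although (1.2) is polynomially small. No set that is valid for symmetric sub-Gaussian noise does better. We obtain matching bounds for every $o\le\bar\varepsilon n$.

**(b)** The same set is optimal for a family of smooth heavy-tailed laws. For Student noise its diameter is of order $\sigma\bar\varepsilon/\log n$, and clean data permit no improvement.

**(c)** Suppose that an estimator is consistent under blind contamination of size $\bar\varepsilon n$ for each sub-Gaussian noise law. Then, under Gaussian noise, a small fixed fraction $\varepsilon$ of informed outliers can cause an error of order
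$$\frac{\sigma\bar\varepsilon}{\sqrt{\log(1/\varepsilon)}\,\log\log(1/\varepsilon)},$$
and this order is attained. In particular, such consistency is incompatible with (1.2).

### 1.1. Structure of the paper.

Section 2 defines the procedures, states the upper and lower bounds, and outlines the arguments. Section 3 reviews related work. The appendices contain the proofs.

### 1.2. Notation.

Positive constants $C,c$ may change from line to line. They depend at most on the parameters $\kappa,\nu,A,q$ of the assumptions below. The conditions $n\ge C$ and $\bar\varepsilon\le c$ mean "large enough" and "small enough". We write
$$d=s\log(ep/s),\qquad \ell_o=\log\frac n{o+1},\qquad \Lambda(x)=\sqrt x\,\log x .$$
Diameters are measured in $\|u\|_n=\|Xu\|_2/\sqrt n$.

The standard normal law is $N$, its density is $\varphi$, and $\varphi_2=\varphi*\varphi$. The point mass at $x$ is $\delta_x$, and densities are identified with their measures. The Kolmogorov and total variation distances are $d_K$ and $\mathrm{TV}$. We set $\widehat\mu(z)=\int e^{\mathrm izx}\mu(dx)$. The Cauchy–Schwarz inequality with weight $1+|x|$ and Plancherel's identity give
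$$\|g\|_1\le C\big(\|\widehat g\|_2+\|\widehat g\,'\|_2\big). \tag{1.3}$$

## 2. Main results.

We condition on the design, so blind contamination amounts to a fixed vector $\theta$. A confidence set is *honest over* a class of noise laws if it contains $\beta^*$ with probability at least $1-\delta$ for every law in the class, every $s$-sparse $\beta^*$, and every fixed $\theta$ with $\|\theta\|_0\le\bar\varepsilon n$.

Let $\mathcal J$ consist of the sets $\{i:X_i^Tu\in I\}$, where $u$ is $2s$-sparse and $I$ is a closed interval. For $s$-sparse $\beta$, define
$$\mathcal D(\beta)=\inf_{P,\theta'}\ \max_{J\in\mathcal J}\ \sup_{z\in\mathbb R}\Big|\frac1n\sum_{i\in J}\Big(\mathbf 1\{y_i-X_i^T\beta\le z\}-P\big((-\infty,z-\theta'_i]\big)\Big)\Big|. \tag{2.1}$$
The infimum runs over all probability laws $P$ and all $\theta'$ with $\|\theta'\|_0\le\bar\varepsilon n$. For a large absolute constant $C_0$, put
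$$\zeta=C_0\sqrt{\frac{d+\log(1/\delta)}n},\qquad \mathcal C_n=\{\beta:\ \|\beta\|_0\le s,\ \mathcal D(\beta)\le\zeta\}.$$
Let $\widehat\beta$ minimize $\mathcal D$ up to an additive error $1/n$. Neither procedure uses $o$, $\sigma$ or the noise law.

**Assumption 1.** There is $\kappa\in(0,1)$ with the following property. For every $2s$-sparse $u$ there is $v\in\mathbb R$ such that $\{i:X_i^Tu\le v\}$ and $\{i:X_i^Tu\ge v+\kappa\|u\|_n\}$ each have at least $\kappa n$ elements.

This excludes an intercept, which cannot be separated from an arbitrary noise law. The centered sub-Gaussian designs of [14] satisfy it with high probability (Lemma A.1).

**Assumption 2.** For some $\nu\in(0,1)$, we have $d+\log(1/\delta)\le n^{1-\nu}$. Moreover, $n\ge C$ and $1/\log n\le\bar\varepsilon\le c$.

The last assumption is used only for the heavy-tailed results.

**Assumption 3.** The variable $\xi_1$ has a density $f_0$ with continuously differentiable $\widehat f_0$. For some $A\ge1$, $q>0$ and all $x,z,t$,
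$$f_0(x+z)\le A(1+|z|)^Af_0(x),$$
$$|\widehat f_0(t)|\ge A^{-1}e^{-A|t|^q},\qquad |\widehat f_0(t)|+|\widehat f_0{}'(t)|\le Ae^{-|t|^q/A}.$$

Student laws with more than two degrees of freedom satisfy it with $q=1$. If $S$ is such a law, then $\frac12N+\frac12N*S$ satisfies it with $q=2$.

### 2.1. Upper error bounds.

**Theorem 2.1.** *For every design, $\mathcal C_n$ is honest over all noise laws. Suppose in addition that Assumptions 1 and 2 hold and that $\theta$ is fixed with $\|\theta\|_0\le o\le\bar\varepsilon n$. Then each of the following holds with probability at least $1-\delta$.*

*(i) If $\xi_i\sim N$, then*
$$\operatorname{diam}\mathcal C_n\le \frac{C\sigma\bar\varepsilon}{\sqrt{\log n}+\Lambda(\ell_o)}.$$

*(ii) Under Assumption 3, $\operatorname{diam}\mathcal C_n\le C\sigma\bar\varepsilon(\log n)^{-1/q}$.*

The slow rate on clean data is caused by not knowing the shape of the noise, as the next result shows.

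**Proposition 2.1.** *Restrict $P$ in (2.1) to centered Gaussian laws. The resulting set is honest over these laws. In the setting of Theorem 2.1(i), its diameter is at most $C\sigma(\zeta+o/n)^{1/5}$ with probability at least $1-\delta$.*

For point estimation, fix $\bar\varepsilon$ and consider a sequence of designs indexed by $n$. Call an estimator $\widetilde\beta$ *blind-consistent* if, for each sub-Gaussian law of $\sigma\xi_1$ and each $r>0$,
$$\sup_{\|\beta^*\|_0\le s}\ \sup_{\|\theta\|_0\le\bar\varepsilon n}\Pr\big(\|\widetilde\beta-\beta^*\|_n>r\big)\to0 .$$

**Theorem 2.2.** *Let Assumption 1 hold with a fixed $\kappa$, let $d/n\to0$, and fix $0<\bar\varepsilon\le c$. Then $\widehat\beta$ is blind-consistent. Moreover, there is $\varepsilon_0=\varepsilon_0(\bar\varepsilon,\kappa)>0$ such that the following holds for each fixed $\varepsilon\in(0,\varepsilon_0]$. If $\xi_i\sim N$ and an informed adversary alters at most $\varepsilon n$ responses, then with probability tending to one*
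$$\|\widehat\beta-\beta^*\|_n\le \frac{C\sigma\bar\varepsilon}{\Lambda(\log(1/\varepsilon))}.$$

### 2.2. Lower error bounds.

By scaling, we take $\sigma=1$. Let $\mathcal N$ be the class of even densities $f$ with $\varphi/3\le f\le2\varphi_2$. Its members are centered and uniformly sub-Gaussian, and their densities are bounded below near the origin.

**Theorem 2.3.** *Let $X\ne0$, $s\geq1$, $\delta\le1/10$, $n\ge C$ and $0<\bar\varepsilon\le c$.*

*(i) Let $\mathcal C$ be honest over $\mathcal N$. For every integer $0\le o\le\bar\varepsilon n$ there is $\theta$ with $\|\theta\|_0\le o$ such that, for $\beta^*=0$ and $\xi_i\sim N$,*
$$\Pr\Big(\operatorname{diam}\mathcal C\ge\frac{c\bar\varepsilon}{\sqrt{\log n}+\Lambda(\ell_o)}\Big)\ge\frac34 .$$

*(ii) Let $f_0$ satisfy Assumption 3, and let $\mathcal C$ be honest over the densities $f$ with $f_0/2\le f\le2f_0$. For $\beta^*=0$, $\theta=0$ and $\xi_i\sim f_0$,*
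$$\Pr\big(\operatorname{diam}\mathcal C\ge c\bar\varepsilon(\log n)^{-1/q}\big)\ge\frac34 .$$

Thus both parts of Theorem 2.1 are sharp. Under Gaussian noise, clean data shorten the optimal error bar by a factor of order exactly $\log\log n$. The gain disappears once $\log(n/o)\le\log n/(\log\log n)^2$. Under Assumption 3 there is no gain, even when $q=2$.

**Theorem 2.4.** *Fix $0<\bar\varepsilon\le c$ and $0<\varepsilon\le c$. Let $\widetilde\beta$ be blind-consistent along a sequence of non-zero designs with $s\ge1$. For $\beta^*=0$ and $\xi_i\sim N$, there is a randomized informed adversary altering at most $\varepsilon n$ responses such that, with probability tending to one,*
$$\|\widetilde\beta-\beta^*\|_n\ge\frac{c\bar\varepsilon}{\Lambda(\log(1/\varepsilon))}.$$

The proof also applies to i.i.d. rows with second moment matrix $\Sigma\ne0$, with $\|u\|_\Sigma=(u^T\Sigma u)^{1/2}$ in place of $\|u\|_n$. The lower bound is much larger than $\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$. Hence, when $d/n\to0$, no estimator satisfying (1.2) for all $o\le cn$ is blind-consistent at any level $\bar\varepsilon>0$.

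### 2.3. Main ideas of the proofs.

Suppose that the data are clean and Gaussian, and that $\beta\ne\beta^*$ belongs to $\mathcal C_n$. Select two groups of observations on which $X_i^T(\beta^*-\beta)$ takes separated values, with empirical laws $H_1,H_2$. In group $k$, the residuals have average law $N*H_k$. This law must be close to $P*G_k$, where $P$ is common to both groups and $G_k$ has a large atom at zero.

By Cramér's theorem, every convolution factor of $N$ is Gaussian or degenerate. We prove the following quantitative substitute.

**Theorem 2.5.** *There are absolute constants $\ell_*,c>0$ with the following property. Let $\ell\ge\ell_*$ and $\alpha\le1/4$. Suppose that laws $P,G_1,G_2,H_1,H_2$ satisfy, for $k=1,2$,*
$$G_k(\{0\})\ge1-\alpha,\qquad \operatorname{supp}H_k\subset[-\ell^{-1/2},\ell^{-1/2}],\qquad d_K(P*G_k,N*H_k)\le e^{-\ell}.$$
*Then*
$$|\widehat H_1(t)-\widehat H_2(t)|\le4\alpha+e^{-\sqrt\ell}\qquad\text{for }|t|\le c\sqrt\ell\,\log\ell .$$

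Deconvolution alone reaches only frequencies of order $\sqrt\ell$. The atom forces a truncation of $G_k$ to have unusually small exponential moments, and analytic continuation then gains the factor $\log\ell$.

For the lower bounds we use the compound geometric law
$$G_*=(1-\alpha)\sum_{j\ge0}\alpha^jQ^{*j},\qquad\text{which satisfies}\quad(\delta_0-\alpha Q)*G_*=(1-\alpha)\delta_0 . \tag{2.2}$$
If $Q$ decays like $e^{-R|x|}$, then $G_*$ is a factor of $N$ up to an error $e^{-cR^2}$. For a suitable such $Q$, we move the atom of $G_*$ by about $\alpha/(R\log R)$ while leaving its Fourier transform unchanged up to frequency $R\log R$.

## 3. Discussion and comparison to existing results.

The guarantees of [4, 14, 16] concern point estimation. The lower bound of [14] uses noise skewed in the direction of a $\pm1$ column of the design. That noise is identically distributed when the column is an intercept, the case excluded by Assumption 1.

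Luo and Gao [13] found logarithmic lengths for adaptive intervals for a Gaussian mean under Huber contamination; see [5] for higher dimensions. Outliers in that model need not carry the measurement noise. For regression, Xie, Gao and Lafferty [19] construct adaptive intervals when the contamination is independent of the covariates. They also give an impossibility result for covariate-dependent contamination. Theorem 2.1 shows that, for the noise laws considered here, valid sets still shrink under arbitrary dependence on the covariates, provided that the shifts are independent of the noise.

The closest work is by Wang, Chai and Gao [18], who treat blind contamination in the location model with noise known to be Gaussian. On clean data, their optimal length is $n^{-1/4}$ for known variance, and they prove a lower bound $n^{-1/8}$ for unknown variance. Proposition 2.1 is a crude regression analogue of these polynomial rates. Theorem 2.3 shows that polynomial rates are lost when the noise is only known to be sub-Gaussian, as in [14]. Its least favorable noise even converges to $N$ in total variation. We are not aware of earlier sharp rates for this problem, or for the trade-off in Theorems 2.2 and 2.4.

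Consistent estimation under mean shifts, with a known noise shape, is studied in [1, 7, 10]. The consistency found in [6] has a different source, namely the tails of the design. Several of our tools are borrowed:

- Matching characteristic functions on an interval is used in [1, 3, 10].
- The minimum distance principle [8], the testing argument for confidence sets [12], and products of sinc functions [9] are classical.
- The truncation and zero-free steps in the proof of Theorem 2.5 follow Sapogov's approach to the stability of Cramér's theorem [11, 15]. We add the use of the atom and the continuation beyond frequency $\sqrt\ell$.

Our procedures require $s$ and $\bar\varepsilon$, and we do not know how to compute them in polynomial time. The constants, including the threshold on $n$, are not optimized. The lower bounds apply to all procedures.

## Appendix A. Technical results.

**Lemma A.1.** *(i) For fixed $X$ and $\theta$, the following event $\mathcal E$ has probability at least $1-\delta$: for all $J\in\mathcal J$, $z\in\mathbb R$ and $s$-sparse $\beta$,*
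$$\Big|\frac1n\sum_{i\in J}\big(\mathbf 1\{y_i-X_i^T\beta\le z\}-\Pr(y_i-X_i^T\beta\le z)\big)\Big|\le\zeta .$$

*(ii) Let $X_i=\Sigma^{1/2}Y_i$ with i.i.d. centered, isotropic, 1-sub-Gaussian $Y_i$, and let $n\ge Cd$. With probability at least $1-Ce^{-cn}$, Assumption 1 holds with an absolute $\kappa$, and $\frac12\|u\|_\Sigma\le\|u\|_n\le2\|u\|_\Sigma$ for all $2s$-sparse $u$.*

*Proof.* We use the Vapnik–Chervonenkis inequality. For independent points and a class of sets of VC dimension $V$, all empirical frequencies are within $C\sqrt{(V+\log(1/\delta))/n}$ of their means with probability at least $1-\delta$. This follows from [17, Theorem 8.3.23], whose symmetrization proof does not need identical distributions, and McDiarmid's inequality.

The sets in (i) are intersections of three half-spaces in $(x,y)$, each involving at most $k=\min(2s,p)$ coordinates of $x$. On $m\ge k+2$ points they cut out at most $\big[\binom pk(em/(k+2))^{k+2}\big]^3$ subsets. Hence $V\le Cd$, which proves (i).

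The norm equivalence in (ii) follows from [17, Theorem 4.6.1] and a union bound over supports. The variable $Z=X_1^Tu/\|u\|_\Sigma$ is centered, with unit variance and bounded fourth moment. Thus $\mathbf EZ_+=\mathbf EZ_-\ge c$. The Paley–Zygmund inequality gives $\Pr(Z\ge c)\ge c$ and $\Pr(Z\le-c)\ge c$. The VC inequality transfers these bounds to the sample, uniformly in $u$. ∎

**Lemma A.2.** *Let $0<\alpha\le c$, $\Delta>0$ and $t\ge1$. Suppose that, for $k=1,2$ and some $v$,*
$$G_k(\{0\})\ge1-\alpha,\qquad d_K(P*G_k,P_0*H_k)\le\eta,$$
$$H_1((-\infty,v])\ge1-\alpha,\qquad H_2([v+\Delta,\infty))\ge1-\alpha .$$
*Then $\Delta\le C\alpha/t$ whenever $V\eta\le\alpha$, where $V$ is as follows.*

*(i) If $P_0$ satisfies Assumption 3, or if $P_0=N$ and $q=2$, then $V=\exp(Ct^q)$.*

*(ii) If $P_0$ is sub-Gaussian, then $V$ is finite and depends only on $P_0,t,\alpha$.*

*Proof.* Fix an even probability density $\varrho$ with $\varrho(0)>0$ whose transform is smooth and supported in $[-1,1]$. Let $S$ be its distribution function. We first find a bounded function $h$, of total variation at most $V$, such that $a_0(x)=\int h(x+y)P_0(dy)$ satisfies
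$$\sup_x|a_0(x)-S(tx)|\le\alpha .$$

In case (i), define $h'$ by its transform $\widehat\varrho(\omega/t)/\widehat P_0(-\omega)$ and set $h(-\infty)=0$. Then $a_0(x)=S(tx)$, and (1.3) gives $\|h'\|_1\le\exp(Ct^q)$.

In case (ii), $\widehat P_0$ is entire. It has finitely many zeros in $[-t,t]$, none at the origin. Multiply the transform above by a smooth even function $\chi$, with $0\le\chi\le1$, that vanishes near these zeros and equals one outside a small neighborhood of them. Then $h'$ is a Schwartz function and
$$|a_0(x)-S(tx)|\le\int_{-t}^t\frac{1-\chi(\omega)}{|\omega|}\,d\omega .$$
This is at most $\alpha$ if the neighborhood is small enough.

Now put $a(x)=\int h(x+y)P(dy)$. Integration by parts gives
$$\Big|\int a(x+w)G_k(dw)-\int S(t(x+w))H_k(dw)\Big|\le V\eta+\alpha\le2\alpha .$$
The first integral is within $2\alpha\|a\|_\infty$ of $a(x)$. Therefore $(1-2\alpha)\|a\|_\infty\le1+2\alpha$, so $\|a\|_\infty\le3$. The second integral is then within $8\alpha$ of $a(x)$ for both $k$.

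At $x=-v$, the second integral is at most $S(0)+\alpha$ for $k=1$ and at least $S(t\Delta)-\alpha$ for $k=2$. Hence
$$c\min(t\Delta,1)\le S(t\Delta)-S(0)\le18\alpha .$$
Since $\alpha$ is small, the claim follows. ∎

**Lemma A.3.** *Let $T,B\ge1$ and $0<\alpha<1$. Let $Q$ be a probability density and let $\psi$ be a real Schwartz function with*
$$\sup_{|z|\le1/T}|\psi''(x+z)|\le BT^2Q(x)\quad\text{for all }x. \tag{A.1}$$
*Define $G_*$ by (2.2). For each $u\in\mathbb R$ there is a law $G_u$ such that*
$$G_u(\{u\})\ge1-2\alpha-BT^2u^2/\alpha, \tag{A.2}$$
*and $\|g*(G_u-G_*)\|_1\le2\|g-g*\psi\|_1$ for all $g\in L^1$.*

*Proof.* Put $w=\alpha+BT^2u^2/\alpha$. If $w\ge1$, take $G_u=G_*$. Otherwise let
$$\pi_u=(1-w)\delta_u+w\,\delta_{-u(1-w)/w}.$$
This law is centered, and its variance is at most $u^2/w\le\alpha/(BT^2)$. It is supported in $[-1/T,1/T]$ because $w\ge2T|u|$. Taylor's formula and (A.1) yield $|\psi*(\pi_u-\delta_0)|\le\alpha Q/2$. Define
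$$\begin{aligned}G_u&=G_*+(1-\alpha)(\delta_0-\psi)*(\pi_u-\delta_0)\\&=(1-\alpha)\Big[\pi_u+\big(\alpha Q-\psi*(\pi_u-\delta_0)\big)+\sum_{j\ge2}\alpha^jQ^{*j}\Big].\end{aligned}$$
The first line shows that the total mass is one and gives the $L^1$ bound. The second shows that $G_u\ge0$ and $G_u(\{u\})\ge(1-\alpha)(1-w)$. ∎

From now on, $\Phi$ is a fixed even Schwartz function with $0\le\widehat\Phi\le1$ and $\widehat\Phi=1$ on $[-1,1]$.

**Lemma A.4.** *Let $R\ge4$, $0<\alpha\le1/12$ and $\gamma=e^{-R^2/10}$. There exist*

- *a number $T$ with $R\log R\le T\le CR\log R$,*
- *a density $f\in\mathcal N$ with $\|f-\varphi\|_1\le C/R$,*
- *a law $H$ with $H(\{0\})\ge1-2\gamma$,*
- *laws $G_u$ satisfying (A.2) with an absolute constant $B$,*

*such that $\mathrm{TV}(f*G_u,N*H)\le Ce^{-T^2/4}$ for all $u$.*

*Proof. Step 1: the kernel.* Let $\operatorname{sinc}x=\sin x/x$, $m=\lceil R^2\rceil$ and $a_k=2eR/k$. Set
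$$T=\sum_{k=1}^ma_k,\qquad W(x)=\prod_{k=1}^m\operatorname{sinc}(a_kx),\qquad\psi(x)=2T\,\Phi(2Tx)\,W(x).$$
The function $W$ is the characteristic function of a sum $U$ of independent uniform variables, with $|U|\le T$. Hence $\widehat\psi(\omega)=\mathbf E\,\widehat\Phi((\omega+U)/(2T))$. This equals one on $[-T,T]$, lies in $[0,1]$, and has derivative bounded by $C$. By (1.3),
$$\|\varphi-\varphi*\psi\|_1\le Ce^{-T^2/4}. \tag{A.3}$$

Differentiating $\operatorname{sinc}x=\frac12\int_{-1}^1e^{\mathrm itx}dt$ and integrating by parts shows that sinc and all its derivatives are bounded by $\min(1,2/|x|)$. The Leibniz rule gives
$$|W^{(j)}(x)|\le T^j\prod_{k=1}^m\min\Big(1,\frac k{eR|x|}\Big)\le T^je^{1-R\min(|x|,R)},$$
because each factor with $k\le R|x|$ is at most $1/e$. Define the density
$$Q(x)=c_*T(1+T|x|)^{-2}e^{-R\min(|x|,R)} .$$
Since $T\ge R$, the normalizing constant satisfies $1/2\le c_*\le3$, and $Q(x+z)\le4eQ(x)$ for $|z|\le1/T$. Also $|\psi''|\le CT^2Q$. Thus (A.1) holds with an absolute $B$, and Lemma A.3 supplies the laws $G_u$.

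*Step 2: the noise.* Write $Q=Q_0+Q_1$, where $Q_0$ is the restriction of $Q$ to $[-R/10,R/10]$. Then
$$\int e^{R|z|}Q_0(z)\,dz\le6,\qquad \|Q_1\|_1\le6\gamma .$$
Put
$$Z=1-\alpha\|Q_0\|_1+\gamma,\qquad K=\frac{\delta_0-\alpha Q_0+\gamma N}Z,\qquad f=\varphi*K .$$
For $|x|\le R$, the inequality $\varphi(x-z)\le\varphi(x)e^{R|z|}$ gives $\alpha(\varphi*Q_0)(x)\le\varphi(x)/2$. For $|x|>R$,
$$\alpha(\varphi*Q_0)(x)\le\alpha\varphi(0.9x)=\sqrt2\,\alpha\, e^{-0.155x^2}\varphi_2(x)\le\gamma\varphi_2(x).$$
Thus $\varphi/2\le Zf\le\varphi+\gamma\varphi_2$ everywhere. The function $f$ is even and integrates to one. Since $11/12\le Z\le1+\gamma$, $\gamma<1/4$ and $\varphi\le\sqrt2\varphi_2$, we obtain $f\in\mathcal N$. Moreover,
$$Z\|f-\varphi\|_1\le\alpha\int|z|Q_0(z)\,dz+2\gamma\le C/R .$$

*Step 3: the factorization.* By (2.2),
$$H:=K*G_*=\frac{(1-\alpha)\delta_0+(\alpha Q_1+\gamma N)*G_*}Z .$$
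This is a probability measure, and $H(\{0\})\ge1-(6\alpha+1)\gamma/Z\ge1-2\gamma$. We have $f*G_*=N*H$. The signed measure $K$ has total variation norm at most 2, so Lemma A.3 and (A.3) complete the proof. ∎

## Appendix B. Proofs of the main results.

The procedures are scale equivariant, so we take $\sigma=1$ throughout.

### B.1. Proofs of Theorems 2.3 and 2.4.

Set $\alpha=\bar\varepsilon/300$. Given a density $f$ and laws $G_u$ satisfying (A.2), we build a model $\mathbb P_1$ as follows. Choose a 1-sparse $\beta_1$ with
$$\|\beta_1\|_n=r:=\frac{\alpha}{\sqrt B\,T},$$
and put $u_i=X_i^T\beta_1$. Draw independent $V_i\sim G_{u_i}$, set $\theta_i=V_i-u_i$, and draw the noise independently from $f$. The contamination is blind, and the responses are independent with laws $f*G_{u_i}$. By (A.2),
$$\mathbf E\|\theta\|_0\le3\alpha n=\bar\varepsilon n/100. \tag{B.1}$$

*Theorem 2.3(i).* Let $R\ge4$ be the smallest number satisfying $R^2\ge10(\ell_o+\log200)$ and $R\log R\ge3\sqrt{\log n}$. Apply Lemma A.4, and note that
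$$T\le C\big(\sqrt{\log n}+\Lambda(\ell_o)\big).$$
Let $\mathbb P_0$ be the model with $\beta^*=0$, Gaussian noise, and independent $\theta_i\sim H$. The laws of the data under $\mathbb P_0$ and $\mathbb P_1$ are within $Cne^{-T^2/4}\le0.01$ in total variation.

Under $\mathbb P_0$ we have $\mathbf E\|\theta\|_0\le2\gamma n\le(o+1)/100$. Markov's inequality, (B.1) and honesty give
$$\mathbb P_0(\|\theta\|_0\le o,\ 0\in\mathcal C)\ge0.89,\qquad\mathbb P_1(\beta_1\in\mathcal C)\ge0.89 .$$
Consequently $\mathbb P_0(\|\theta\|_0\le o,\ \operatorname{diam}\mathcal C\ge r)\ge0.77$. Conditioning on $\theta$ yields a fixed vector with the required property.

*Theorem 2.3(ii).* Take $T=C(\log n)^{1/q}$ and $\psi(x)=T\Phi(Tx)$. Let $Q$ be the density proportional to $(1+T|x|)^{-A-2}$. Then (A.1) holds with $B$ depending only on $A$. By Assumption 3,
$$f_0*Q\le Af_0\int(1+|z|)^AQ(z)\,dz\le Cf_0 .$$
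For small $\bar\varepsilon$, the function $f=f_0*(\delta_0-\alpha Q)/(1-\alpha)$ is therefore a density between $f_0/2$ and $2f_0$. By (2.2), $f*G_*=f_0$. Lemma A.3 and (1.3) give
$$\mathrm{TV}(f*G_u,f_0)\le C\|f_0-f_0*\psi\|_1\le Ce^{-cT^q}\le\frac1{100n}.$$
The preceding argument applies, with $\mathbb P_0$ the clean model with noise $f_0$.

*Theorem 2.4.* Apply Lemma A.4 with $R^2=10\log(C/\varepsilon)$, where $C$ is large enough that
$$\mathrm{TV}(f*G_u,N)\le\varepsilon/2\quad\text{for all }u.$$
Neither $f$ nor $r$ depends on $n$, and $r\ge c\bar\varepsilon/\Lambda(\log(1/\varepsilon))$. Under $\mathbb P_1$, (B.1) and Hoeffding's inequality show that $\|\theta\|_0\le\bar\varepsilon n$ with probability tending to one. Blind consistency then implies $\mathbb P_1(\|\widetilde\beta\|_n\ge r/2)\to1$.

Now let $\beta^*=0$ and $\xi_i\sim N$. Independently for each $i$, the adversary couples $\xi_i$ maximally with a variable $y_i\sim f*G_{u_i}$. It reports the $y_i$ if at most $\varepsilon n$ of them differ from the $\xi_i$, and otherwise changes nothing. The first case has probability tending to one. Hence the law of the reported data approaches that under $\mathbb P_1$ in total variation, and the claim follows. ∎

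### B.2. Proof of Theorem 2.5.

Put $M=\sqrt\ell$ and $R=M/20$. All estimates below hold for $\ell\ge\ell_*$.

*Step 1: truncation.* Let $\xi\sim P$ and $V_k\sim G_k$ be independent, and let $Z_k\sim N*H_k$. For $x\ge1$,
$$\Pr(|\xi+V_k|>x)\le\tau(x):=2e^{-(x-1)^2/2}+2e^{-\ell}.$$
Since $\Pr(V_k=0)\ge3/4$, we have $\Pr(|\xi|>x)\le\frac43\tau(x)$. In particular,
$$\Pr(|\xi|\le4)\ge\tfrac12,\qquad \Pr(|\xi|>M)\le e^{-\ell/3}.$$
The first of these gives $\Pr(|V_k|>M)\le2\tau(M-4)\le e^{-\ell/3}$.

Replace $\xi$ and $V_k$ by zero when they exceed $M$ in absolute value, and replace $Z_k$ by zero when it exceeds $2M$. Denote the results by $\tilde\xi,\tilde V_k,\tilde Z_k$. Let $F$ and $g_k$ be the characteristic functions of $\tilde\xi$ and $\tilde V_k$. They are entire.

The variables $\tilde\xi+\tilde V_k$ and $\tilde Z_k$ lie in $[-2M,2M]$, and their Kolmogorov distance is at most $3e^{-\ell/3}$. By integration by parts, their characteristic functions differ on the disc $|z|\le R$ by at most
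$$12MR\,e^{2MR-\ell/3}\le\ell e^{-7\ell/30}.$$
On this disc, truncating $Z_k$ changes its characteristic function by at most $2\mathbf E\,e^{R|Z_k|}\mathbf 1\{|Z_k|>2M\}\le e^{-\ell}$. Thus
$$\big|F(z)g_k(z)-e^{-z^2/2}\widehat H_k(z)\big|\le e^{-\ell/5},\qquad|z|\le R. \tag{B.2}$$

*Step 2: absence of zeros.* On the disc, $|\widehat H_k-1|\le e^{1/20}-1$. Since $R^2/2=\ell/800$, (B.2) implies
$$0<|Fg_k|\le2e^{R^2/2}.$$
For real $y$, $F(\mathrm iy)\ge\frac12e^{-4|y|}$. Also, for every complex $z$,
$$|g_k(z)|\le g_k(\mathrm i\operatorname{Im}z). \tag{B.3}$$
Hence $0<|g_k|\le4e^{R^2/2+4R}\le e^{R^2}$ on the disc.

Let $L_k$ be the analytic logarithm of $g_k$ there, with $L_k(0)=0$. Since $\operatorname{Re}L_k\le R^2$, the Borel–Carathéodory inequality gives $|L_k(z)|\le2R^2\le\ell$ for $|z|\le R/2$.

*Step 3: use of the atom.* On the real line, $|g_k-1|\le2\alpha\le1/2$. By continuity, $L_k$ is the principal logarithm on $[-R/2,R/2]$, so $|L_k|\le1$ there.

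Consider either half of the disc $|z|\le R/2$ cut along the real axis. The subharmonic function $\log|L_k|$ is at most $0$ on the diameter and at most $\log\ell$ on the arc. Seen from $\mathrm iy$, the arc has harmonic measure $\frac4\pi\arctan(2|y|/R)$. This is less than $1/3$ for $|y|\le R/8$, so $|L_k(\mathrm iy)|\le\ell^{1/3}$ for such $y$. By (B.3),
$$|g_k(z)|\le\exp(\ell^{1/3})\quad\text{on the whole strip }|\operatorname{Im}z|\le R/8. \tag{B.4}$$

*Step 4: continuation.* Let $D=\widehat H_1g_2-\widehat H_2g_1$. On the strip, $|\widehat H_k|\le e^{1/160}$, so (B.4) gives $|D|\le\Gamma:=3\exp(\ell^{1/3})$.

On the disc $|z|\le R$, substitute (B.2) into $e^{-z^2/2}D$. The two terms $Fg_1g_2$ cancel, leaving
$$|D(z)|\le2e^{3R^2/2-\ell/5}\le e^{-\ell/6}.$$

Put $\rho=R/32$ and $m_j=\max_{|z-j\rho|\le\rho}|D(z)|/\Gamma$. Apply Hadamard's three-circles theorem with center $j\rho$ and radii $\rho,2\rho,4\rho$. The largest disc lies in the strip, and the middle one contains the disc defining $m_{j+1}$. Hence $m_{j+1}\le\sqrt{m_j}$, and so $m_j\le\exp(-2^{-j}\ell/6)$. Using all $j$ with $2^j\le\ell^{1/3}$, we get
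$$|D(t)|\le3\exp\big(\ell^{1/3}-\ell^{2/3}/6\big)\le e^{-\sqrt\ell},\qquad0\le t\le\frac\rho3\log_2\ell .$$
Negative $t$ follow by conjugation. Finally, $|\widehat H_1-\widehat H_2|\le|D|+4\alpha$ on the real line. ∎

### B.3. Proofs of Theorems 2.1 and 2.2.

Let $P_0$ be the true noise law. On the event $\mathcal E$ of Lemma A.1, the choice $(P,\theta')=(P_0,\theta)$ gives $\mathcal D(\beta^*)\le\zeta$. This proves honesty. The remaining bounds hold deterministically on $\mathcal E$.

*Reduction to two groups.* Let $\beta$ be $s$-sparse with $\mathcal D(\beta)\le2\zeta$ and $r=\|\beta-\beta^*\|_n>0$. Choose $(P,\theta')$ with discrepancy at most $3\zeta$ in (2.1). Put
$$u_i=X_i^T(\beta^*-\beta),\qquad b=\sqrt{2/\kappa},\qquad \alpha=2\bar\varepsilon/\kappa .$$
At most $\kappa n/2$ indices have $|u_i|>br$. Removing them from the two sets in Assumption 1 gives $J_1,J_2\in\mathcal J$, each of size at least $\kappa n/2$.

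Let $H_k$, $H_k^\theta$ and $G_k$ be the empirical laws over $J_k$ of $u_i$, $u_i+\theta_i$ and $\theta'_i$, respectively. Then
$$G_k(\{0\})\ge1-\alpha,\qquad \mathrm{TV}(H_k,H_k^\theta)\le\frac{2o}{\kappa n}\le\alpha,\qquad d_K(P*G_k,P_0*H_k^\theta)\le\frac{8\zeta}\kappa. \tag{B.5}$$
The supports of $H_1,H_2$ lie in $[-br,br]$, and the second is at least $\kappa r$ to the right of the first. Since $\cos1>1/2$,
$$\operatorname{Im}\big(\widehat H_2(t)-\widehat H_1(t)\big)\ge\kappa rt/2\qquad\text{for }0\le t\le1/(br). \tag{B.6}$$

*The first bound.* Under Assumption 2, $\zeta\le Cn^{-\nu/2}$ and $\alpha\ge1/\log n$. Apply Lemma A.2(i) to the laws $H_k^\theta$, with $\Delta=\kappa r$ and $t=c(\log n)^{1/q}$. It gives
$$r\le C\bar\varepsilon(\log n)^{-1/q}, \tag{B.7}$$
where $q=2$ for Gaussian noise. This proves Theorem 2.1(ii).

*The second bound.* We claim that, for $\ell\ge C$ with $e^{-\sqrt\ell}\le\bar\varepsilon$,
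$$\max_kd_K(P*G_k,N*H_k)\le e^{-\ell}\quad\Longrightarrow\quad r\le\frac{C\bar\varepsilon}{\Lambda(\ell)}. \tag{B.8}$$
Apply Lemma A.2(i) with $t=c\sqrt\ell$, for which $V\le e^{\ell/2}$. It gives $r\le C\bar\varepsilon/\sqrt\ell$, so $br\le\ell^{-1/2}$ because $\bar\varepsilon$ is small. Theorem 2.5 now applies. Together with (B.6), it gives
$$\kappa rt/2\le5\alpha\qquad\text{for }t=\min\big(c\Lambda(\ell),\,1/(br)\big).$$
The case $t=1/(br)$ is impossible for small $\alpha$. This proves (B.8).

*Theorem 2.1(i).* If $\ell_o\le\sqrt{\log n}$, then $\Lambda(\ell_o)\le C\sqrt{\log n}$ and (B.7) suffices. Otherwise, for $n\ge C$, (B.5) gives
$$d_K(P*G_k,N*H_k)\le C(\zeta+o/n)\le e^{-\ell},\qquad \ell=\nu\ell_o/4 .$$
Also $e^{-\sqrt\ell}\le1/\log n\le\bar\varepsilon$. The smaller of the bounds (B.7) and (B.8) proves the result.

*Theorem 2.2.* Use $\delta=1/n$ in the analysis, so that $\zeta\to0$. Under blind contamination, $\mathcal D(\widehat\beta)\le2\zeta$ on $\mathcal E$. Fix $t\ge1$. By (B.5) and Lemma A.2(ii), $r\le C\bar\varepsilon/t$ for all large $n$, uniformly in $\beta^*$ and $\theta$. Since $t$ is arbitrary, $\widehat\beta$ is blind-consistent.

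Under informed contamination, apply Lemma A.1 to the uncontaminated responses. Every empirical frequency changes by at most $\varepsilon$, so $\mathcal D(\widehat\beta)\le2\zeta+\varepsilon$. The same reduction yields
$$d_K(P*G_k,N*H_k)\le\frac{8\zeta+4\varepsilon}\kappa\le\sqrt\varepsilon$$
for $\varepsilon\le\varepsilon_0$ and large $n$. Apply (B.8) with $\ell=\frac12\log(1/\varepsilon)$. ∎

### B.4. Proof of Proposition 2.1.

Honesty follows as before. Use the reduction above with $P=N(0,1-v)$, where $v<1$. By (B.7), $br$ is small. Put $\eta=C(\zeta+o/n)$, so that $d_K(P*G_k,N*H_k)\le\eta$.

Integrate by parts over $|x|\le C\sqrt{\log(1/\eta)}$. This shows that the characteristic functions of these two laws differ on $[-2,2]$ by at most $\eta'=C\eta^{4/5}$. Evaluating at $t=1$ gives $|v|\le1$. Hence
$$\widehat G_k(t)=e^{-vt^2/2}\widehat H_k(t)+O(\eta'),\qquad|t|\le2. \tag{B.9}$$

Let $V\sim G_k$ and $m=\mathbf E(1-\cos V)$. At $t=1$, (B.9) gives $|v|\le C(m+r^2+\eta')$. It also gives $\operatorname{Re}\widehat G_k(t)=1-at^2+O(v^2+r^4+\eta')$ for some $a$ independent of $t$. The quadratic term cancels in
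$$\mathbf E(1-\cos V)^2=\tfrac32-2\operatorname{Re}\widehat G_k(1)+\tfrac12\operatorname{Re}\widehat G_k(2)\le C(m^2+r^4+\eta').$$
Since $\Pr(V\ne0)\le\alpha$, the Cauchy–Schwarz inequality gives
$$m^2\le\alpha\,\mathbf E(1-\cos V)^2,\qquad(\mathbf E\sin V)^2\le2\alpha m .$$
For small $\alpha$, the first inequality implies $m\le C(r^2+\sqrt{\eta'})$. Combining the second with (B.6) and (B.9) at $t=1$, we get
$$\kappa r/2\le C\sqrt\alpha\,\big(r+\eta'^{\,1/4}\big)+C\eta' .$$
Therefore $r\le C\eta'^{\,1/4}\le C(\zeta+o/n)^{1/5}$. ∎
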